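# Solving Infinite Games with Many Players: Tight Bounds for Multiple-Oracle Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Assos, Attias, Dagan, Daskalakis and Fishelson (2023) gave a multiple-oracle algorithm that finds an approximate coarse correlated equilibrium in any $k$-player game of bounded sequential fat-shattering dimension. Their bound on its number of iterations is exponential in $k$. We determine the true dependence on $k$ at fixed accuracy and dimension. With exact subroutines and target accuracy $\epsilon$, the worst-case number of iterations is $k^{1/\epsilon+o(1)}$. The lower bound holds in dimension two, for every rule of equilibrium selection and tie-breaking. With the original multiplicative-weights subroutines, the number is $k^{\Theta(1/\epsilon)}$.

We also determine what other algorithms can achieve. The multiple-oracle algorithm discovers actions through an oracle that returns one nearly most profitable deviation. With such an oracle of accuracy $\delta$, the optimal number of calls for finding an $O(\delta)$-equilibrium is $k^{\Theta(\log\log(1/\delta))}$. If each player's best response can be retained, the optimal number is $\Theta(k)$.

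## 1 Introduction

Games that are too large to write down are often solved by growing a small restricted game. One computes an equilibrium of the restricted game, asks an oracle for profitable deviations, adds them, and repeats. The double oracle algorithm (McMahan et al., 2003) and its multi-player descendants (Lanctot et al., 2017; Marris et al., 2021) follow this pattern.

In an infinite game, such a procedure need not stop, and approximate equilibria need not exist. Bounded Littlestone or sequential fat-shattering dimension restores the existence of approximate minimax equilibria and coarse correlated equilibria (CCE) (Hanneke et al., 2021; Daskalakis and Golowich, 2022). Assos et al. (2023) showed that best-response oracles suffice to find them. Their Theorem 4.3 obtains an $O(\delta)$-CCE of a $k$-player game $G$ with

$$
\exp\big(O(k\cdot \mathrm{sfat}(G,\delta/C)/\delta^3)\big) \tag{1}
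$$

oracle calls. Their algorithm uses the reduction of Hart and Schmeidler (1989) and Papadimitriou and Roughgarden (2008) to a zero-sum game, in which one side proposes an action profile and the other selects a player and a deviation.

Exponential dependence on the dimension is known to be necessary in several oracle models (Hazan and Koren, 2016; Kozachinskiy and Steifer, 2024; Attias et al., 2025). Zhang and Sandholm (2024) give exponential lower bounds for double oracle in two-player games. These results do not explain the appearance of $k$ in the exponent of (1).

**Goal 1.1.** *Determine the number of iterations of the multiple-oracle algorithm as a function of the number of players.*

We show that the answer is a polynomial whose degree is determined by the accuracy. With exact subroutines, the degree is $1/\epsilon$ in every fixed dimension of at least two (Theorem 3.1). No rule for selecting restricted equilibria avoids the lower bound, and at accuracy $1/k$ the algorithm does need $2^{\Omega(k)}$ iterations (Theorem 3.2). The multiplicative-weights implementation also has degree inversely proportional to the accuracy (Theorem 3.3).

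This inefficiency could come from the algorithm or from the reduction. A best response in the zero-sum game is obtained by asking all $k$ players for a best response and keeping only the most profitable one. We call this a *best-deviation oracle*.

**Goal 1.2.** *Determine the best dependence on $k$ achievable with a best-deviation oracle, and with separate best-response oracles.*

The two answers differ. With a $\delta$-best-deviation oracle, the optimal degree is $\Theta(\log\log(1/\delta))$ (Theorem 4.1). Thus no algorithm using only this oracle has a degree independent of the accuracy. With separate oracles, a simple schedule of best responses moves $k$ out of the exponent of (1), and linear dependence on $k$ is optimal (Theorem 5.1).

| Method | Quantity counted | Worst case | Theorem |
|---|---|---|---|
| Multiple-oracle algorithm, exact subroutines | iterations | $k^{1/\epsilon+o(1)}$ | 3.1, 3.2 |
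| Multiple-oracle algorithm, multiplicative weights | iterations | $k^{\Theta(1/\delta)}$ | 3.1, 3.3 |
| Optimal algorithm, best-deviation oracle | calls | $k^{\Theta(\log\log(1/\delta))}$ | 4.1 |
| Optimal algorithm, best-response oracles | calls | $\Theta(k)$ | 5.1 |

*Table 1. Accuracy and dimension are fixed and $k\to\infty$. The first row concerns an $\epsilon$-CCE. The others concern an $O(\delta)$-CCE with oracles of accuracy $\delta$. The hard games in the first three rows are real-valued.*

Our lower bounds distribute a "guess the larger number" game among many players, so that each player sees only a simple part of it. They use the standard decomposition of an initial interval by digits, as in Bentley and Saxe (1980). Our first two upper bounds use an encoding argument. A deviation that is profitable shortly before an iteration, and never afterwards, reveals digits of that iteration's index. Bounded dimension limits the information it can reveal to little more than $\log k$ bits.

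## 2 Preliminaries

**Games.** Player $p\in[k]$ has an action set $\mathcal A_p$ and a utility $u_p$ with values in $[0,1]$. We treat the action sets as disjoint, so a *deviation* $b\in\bigcup_p\mathcal A_p$ identifies its player. The *gain* of $b\in\mathcal A_p$ at a profile $a$ is

$$
M[a,b]=u_p(b,a_{-p})-u_p(a)\in[-1,1].
$$

We extend $M$ bilinearly to finitely supported distributions, and write $\mathrm{gap}(\mu)=\sup_b M[\mu,b]$. This is a convex function of $\mu$. A distribution with gap at most $\epsilon$ is an *$\epsilon$-CCE*. For finite sets $A$ of profiles and $B$ of deviations, let

$$
\mathrm{Val}(A,B)=\max_{\beta\in\Delta(B)}\min_{a\in A}M[a,\beta].
$$

**Definition 2.1 (Oracles).** Given $\mu$ and $p$, a *$\delta$-best-response oracle* returns $b\in\mathcal A_p$ whose gain is within $\delta$ of the supremum over $\mathcal A_p$. Given $\mu$, a *$\delta$-best-deviation oracle* returns $b$ with $M[\mu,b]\ge\mathrm{gap}(\mu)-\delta$.

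As in Assos et al., an algorithm starts with one action per player and obtains further actions only from its oracle. Utility evaluations on known actions are not counted. Worst-case bounds range over games, initial actions and valid oracle answers.

**Dimensions.** For a function class $\mathcal F$, the sequential fat-shattering dimension $\mathrm{sfat}(\mathcal F,\eta)$ is the largest depth of a complete binary tree of the following kind. Each internal node carries a point $x$ and a threshold $\theta$. For each path, some $f\in\mathcal F$ satisfies $f(x)\ge\theta+\eta$ at its left turns and $f(x)\le\theta$ at its right turns.

The fat-threshold dimension $\mathrm{fattr}(\mathcal F,\eta)$ is the largest length of sequences $f_i,x_j$ for which, for some $\theta$, we have $f_i(x_j)\ge\theta+\eta$ when $i\le j$ and $f_i(x_j)\le\theta$ otherwise. It is unchanged when functions and points exchange roles.

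Let $\mathcal F_p$ consist of the functions $b\mapsto u_p(b,a_{-p})$, and put $\mathrm{sfat}(G,\eta)=\max_p\mathrm{sfat}(\mathcal F_p,\eta)$. For a function $d:(0,1]\to\mathbb N$, call $G$ *$d$-bounded* if $\mathrm{sfat}(G,\eta)\le d(\eta)$ for all $\eta$.

We use three known facts about $[0,1]$-valued classes. Here $C$ is a universal constant.

- **(F1)** $\mathrm{fattr}(\mathrm{conv}\,\mathcal F,\eta)\le\exp\big(C(1+\mathrm{sfat}(\mathcal F,\eta/C))/\eta^2\big)$ (Assos et al., 2023, Theorem 2.3).
- **(F2)** $\mathrm{sfat}(\mathcal F,\eta)$ is bounded by a function of $\eta$ and $\mathrm{fattr}(\mathcal F,\eta/C)$ (Daskalakis and Golowich, 2022, Section 8).
- **(F3)** If $\zeta_1,\dots,\zeta_n$ are independent uniform signs and $x_s$ is a function of $\zeta_1,\dots,\zeta_{s-1}$, then $\mathbb E\sup_f\sum_s\zeta_sf(x_s)\le C\big(n\eta+\sqrt{n\,\mathrm{sfat}(\mathcal F,\eta)}\big)$ (Block et al., 2021).

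The next lemma applies the usual construction of sequential covers (Ben-David et al., 2009; Rakhlin et al., 2010) to deviations.

**Lemma 2.2 (Labels).** *For every $d$ and $\eta\in(0,1]$ there is $D$ with the following property. For every $d$-bounded $k$-player game and every $N$, there are at most $k(3N/\eta)^D$ labels, each specifying a prediction rule $\varphi$. For every deviation $b$ and distributions $\mu_1,\dots,\mu_N$, some label satisfies*

$$
|\varphi(\mu_1,\dots,\mu_i)-M[\mu_i,b]|\le\eta\qquad\text{for all }i\in[N].
$$

*Proof.* Fix $p$, and consider the functions $\mu\mapsto\mathbb E_{a\sim\mu}u_p(b,a_{-p})$ for $b\in\mathcal A_p$. This class is the transpose of $\mathrm{conv}\,\mathcal F_p$. By (F1) and (F2), its sequential fat-shattering dimension at scale $\eta$ is at most some $D=D(d,\eta)$.

Divide $[0,1]$ into at most $2/\eta$ bins of length $\eta$. Maintain a subclass $V$ containing the target, initially the whole class. At a point $\mu_i$, call a bin *full* if restricting $V$ to functions with value in that bin preserves its dimension. Two nonadjacent full bins would give a deeper shattered tree. Hence some prediction is within $\eta$ of all values in full bins. Fix a rule choosing such a prediction.

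If its error exceeds $\eta$, record $i$ and the correct bin, replace the prediction by a point of that bin, and restrict $V$. The dimension drops, so there are at most $D$ records. The label consists of $p$ and these records. Subtracting the known quantity $\mathbb E_{\mu_i}u_p$ gives the required predictions. ∎

**Stamp games.** Our main examples have a common form. Each action $b$ has a nonnegative integer *stamp* and a *reward function* $f_b$ with values in $[0,1]$, which vanishes at all integers greater than or equal to the stamp. Every player starts with a *null action*, with stamp $0$ and reward $0$. Write $\tau(a)$ for the largest stamp in $a$, and set

$$
u_p(a)=f_{a_p}(\tau(a_{-p})).
$$

Players with only the null action can be added freely.

**Lemma 2.3.** *In a stamp game, $M[a,b]=f_b(\tau(a))$ unless the owner of $b$ is the unique holder of the largest stamp in $a$. Consequently, if $\beta$ gives each player total probability at most $\omega$, then*

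$$
M[a,\beta]\ge\mathbb E_{b\sim\beta}f_b(\tau(a))-2\omega .
$$

*Proof.* Every other player $p$ has $\tau(a_{-p})=\tau(a)$, and hence $u_p(a)=0$. For the one possible exception, the gain is at least $-1\ge f_b(\tau(a))-2$. ∎

To bound dimensions, note that a shattered tree of depth $j$ requires $2^{j-1}$ distinct functions that exceed the minimum value at its root. If at each action at most one function of $\mathcal F_p$ exceeds the minimum, the dimension is at most one at every scale. If at most three do, it is at most two.

Finally, write $t\in\{0,\dots,q^m-1\}$ with $m$ digits in base $q$, most significant first. Let $I_l(t)$ be the set of integers that agree with $t$ in the first $l-1$ digits and have a smaller $l$-th digit. The intervals $I_1(t),\dots,I_m(t)$ partition $[0,t)$ from left to right.

## 3 The multiple-oracle algorithm

The algorithm has a subroutine accuracy $\delta$ and a stopping threshold $\epsilon$. Algorithm 8 of Assos et al. uses $\epsilon=3\delta$.

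**Theorem 3.1 (The exponent).** *Fix $0\le\delta<\epsilon<1$ and $d\ge2$. The worst-case number of iterations of Algorithm 1 on $d$-bounded $k$-player games is*

$$
k^{\frac{1-\delta}{\epsilon-\delta}+o(1)}.
$$

**Theorem 3.2 (Every exact execution is slow).** *Let $3\le h\le m$ be integers, $0<\epsilon<(h-2)/m$ and $k\ge m2^h$. There is a finite $2$-bounded $k$-player game, with specified initial actions, on which every execution of Algorithm 1 with $\delta=0$ takes at least $2^m$ iterations.*

In particular, $h=3$ gives $2^{\lfloor k/8\rfloor}$ iterations at $\epsilon=1/k$, for $k\ge24$.

The proof of Theorem 3.2 uses very small payoff differences. The following result, proved in Appendix A, shows that approximate subroutines do not remove the difficulty.

**Theorem 3.3 (Multiplicative weights).** *Fix a sufficiently small $\delta>0$ and let $\epsilon=3\delta$. For large $k$, there are a finite $2$-bounded game and $\delta$-best-response oracles on which the multiplicative-weights implementation of Algorithm 1 takes $k^{\Omega(1/\delta)}$ iterations with probability $1-o(1)$.*

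### 3.1 Algorithm

> **Algorithm 1: Multiple oracle (Assos et al., 2023)**
>
> Let $A_0=\emptyset$ and let $B_0$ contain the initial actions. For $t=1,2,\dots$:
>
> 1. Compute a $\delta$-CCE $\alpha_t$ of the game restricted to $B_{t-1}$. Set $A_t=A_{t-1}\cup\mathrm{supp}(\alpha_t)$.
> 2. Compute a $\delta$-equilibrium $(\mu_t,\xi_t)$ of the zero-sum game $M$ between $A_t$ and all deviations. Set $B_t=B_{t-1}\cup\mathrm{supp}(\xi_t)$.
> 3. If $\mathrm{Val}(A_t,B_t)\le\epsilon$, return $\mu_t$.

### 3.2 Proof of the upper bound

Let $\gamma=(\epsilon-\delta)/(1-\delta)$. Fix an integer $q\ge2$ and $\eta\in(0,1/2)$. Fix an execution that does not stop in its first $q^n$ iterations, and index these iterations by $[q]^n$ in lexicographic order.

For each such iteration $j$, there is $\beta_j\in\Delta(B_j)$ with gain greater than $\epsilon$ on every profile in $A_j$. Thus

$$
M[\alpha_i,\beta_j]>\epsilon\quad(i\le j),\qquad
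M[\alpha_i,b]\le\delta\quad(i>j,\ b\in B_j). \tag{2}
$$

Draw $J\in[q]^n$ uniformly, and then $b\sim\beta_J$. For $s\in[n]$ and $c\in[q]$, let $i(s,c)$ be the first string beginning with $(J_1,\dots,J_{s-1},c)$. Define

$$
Y_{s,c}=\frac{\max\{0,M[\alpha_{i(s,c)},b]-\delta\}}{1-\delta}\in[0,1].
$$

By (2), $Y_{s,c}=0$ for $c>J_s$, and $\mathbb E[Y_{s,c}\mid J]\ge\gamma$ for $c\le J_s$.

Apply Lemma 2.2, with accuracy $(1-\delta)\eta$, to the $nq$ distributions $\alpha_{i(s,c)}$ ordered by $s$ and then $c$. We obtain a label $\Lambda$ and estimates $\hat Y_{s,c}$ with error at most $\eta$. The estimates at level $s$ depend only on $\Lambda$ and $J_1,\dots,J_{s-1}$.

Let $C_s$ be the largest $c$ with $\hat Y_{s,c}>\eta$, or zero if there is none. Then $C_s\le J_s$. Put $R_s=J_s-C_s$. The string $J$ can be recovered, one digit at a time, from $(\Lambda,R_1,\dots,R_n)$.

We next show that $R_s$ has small entropy. For $C_s<c\le J_s$ we have $Y_{s,c}\le2\eta$, so

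$$
(1-2\eta)\ln(1+R_s)\le\sum_{c\le J_s}\frac{1-Y_{s,c}}{J_s-c+1}.
$$

The right side has expectation at most $(1-\gamma)(1+\ln q)$. Compare the law of $R_s$ with the distribution proportional to $1/(1+r)$ on $\{0,\dots,q\}$. Gibbs' inequality gives

$$
H(R_s)\le\frac{1-\gamma}{1-2\eta}(1+\ln q)+\ln\big(1+\ln(q+1)\big).
$$

Given $0<\gamma'<\gamma$, choose $\eta$ small and $q$ large so that this is at most $(1-\gamma')\ln q$. Then

$$
n\ln q=H(J)\le\ln k+O(\ln(2n))+(1-\gamma')n\ln q,
$$

with an implicit constant independent of $k$. Hence $q^n\le k^{1/\gamma'+o(1)}$. Rounding the number of iterations to a power of $q$ costs a constant factor. Since $\gamma'<\gamma$ was arbitrary, the upper bound in Theorem 3.1 follows. ∎

### 3.3 Proof of the lower bounds

**A covering by simple families.** For $i\in[m]$, let $H_i=\{i,\dots,i+h-1\}$, read cyclically in $[m]$, and set

$$
W_i(t)=\bigcup_{l\in H_i}I_l(t).
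$$

Every integer in $[0,t)$ belongs to exactly $h$ of these $m$ sets. The *type* of $(t,i)$ consists of $i$ and the digits of $t$ in the positions $H_i$. There are $mq^h$ types.

Within one type, each set $W_i(t)$ has two parts. The levels $l<i$ in $H_i$ form an initial segment of $[m]$, so they contribute a *kernel* determined by the type. The levels $l\ge i$ contribute a *petal*. It is determined by the type and the first $i-1$ digits of $t$, and all its elements have those first digits. Petals of the same type are therefore equal or disjoint.

**The game.** To prove Theorem 3.2, take $q=2$ and $T=2^m$, and define

$$
w=\frac{h-2}{m},\quad v=\frac{w+\epsilon}{2},\quad \sigma=w-v,\quad K=2+\frac3\sigma,\quad \pi_t=\sigma K^{t-T}.
$$

Use one player for each type. For $1\le t<T$ and $i\in[m]$, give the player of the corresponding type an action $b_{t,i}$ with stamp $t$ and reward

$$
f_{b_{t,i}}(0)=v-\pi_t,\qquad f_{b_{t,i}}(s)=\mathbb 1[s\in W_i(t)]\quad(s\ge1).
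$$

At any action, at most three distinct functions of $\mathcal F_p$ are positive. They correspond to $s=0$, to the kernel, and to that action's petal. The game is therefore $2$-bounded.

Let $o$ be the all-null profile, which belongs to every $A_t$ for $t\ge1$. Let $\beta_t$ be uniform on $b_{t,1},\dots,b_{t,m}$. These actions belong to different players, so Lemma 2.3 gives

$$
M[o,b_{t,i}]=v-\pi_t>\epsilon,\qquad M[a,\beta_t]\ge w\quad\text{if }0<\tau(a)<t. \tag{3}
$$

**Stamps increase slowly.** Suppose that $t<T$ and all stamps in $B_{t-1}$ are less than $t$. By (3), the value $V$ of the game in step 2 satisfies $\epsilon<V\le v$. We claim that an optimal strategy $\xi$ uses no stamp greater than $t$.

Suppose it puts mass $x>0$ on such stamps. Move that mass to $\beta_t$, obtaining $\xi'$. Then let

$$
\xi''=(1-\theta)\xi'+\theta\beta_t,\qquad\theta=\min\{1,3x/\sigma\}.
$$

Consider $a\in A_t\setminus\{o\}$. If $\theta=1$, then $M[a,\xi'']\ge w>V$. Otherwise,

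$$
M[a,\xi'']\ge(1-\theta)(V-2x)+\theta(V+\sigma)\ge V+x.
$$

At $o$, the first modification adds at least $x(K-1)\pi_t$ to the gain. The second subtracts at most $\theta\pi_t\le3x\pi_t/\sigma$, since no gain at $o$ exceeds $v$. The net change is positive. Thus $\xi''$ has gain greater than $V$ on all of $A_t$, a contradiction.

It follows that all stamps in $B_t$ are at most $t$, and $\mathrm{Val}(A_t,B_t)=V>\epsilon$. Induction proves Theorem 3.2. The argument holds even if step 1 adds every profile of the restricted game. ∎

**The lower bound in Theorem 3.1.** For $\delta=0$, use the game above. For $\delta>0$, modify it as follows:

- Set $w=\delta+((1-\delta)h-2)/m$, and define $v$ and $\sigma$ from it as before.
- Raise every zero payoff of a non-null action to $\delta$.
- Increase $K$, if necessary, so that $\pi_t\le\delta$ for all $t<T$.

The dimension bound is unchanged. After the first iteration, let step 1 return a profile in which one player uses an available action of largest stamp and all others are null. The null players can gain at most $\delta$ in the restricted game. The remaining player can gain at most $\max_{t<T}\pi_t\le\delta$. This is a valid $\delta$-CCE.

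At such a profile with $\tau(a)<t$, each $b_{t,i}$ gains $1$ or $\delta$ according to whether $\tau(a)\in W_i(t)$, with at most one exception. So (3) holds on all returned profiles. If step 2 is solved exactly, the preceding argument gives $2^m$ iterations whenever $w>\epsilon$.

In both cases, take $h=\lfloor\log_2k-2\log_2\log_2k\rfloor$ and the largest $m$ with $w>\epsilon$. Then $m=(1+o(1))\gamma^{-1}\log_2k$. For large $k$ we have $h\le m$ and $m2^h\le k$, which gives $k^{1/\gamma-o(1)}$ iterations. ∎

## 4 Computing equilibria with a best-deviation oracle

We now allow arbitrary algorithms, including randomized ones.

**Theorem 4.1.** *Fix $\Gamma\ge2^{16}$, a sufficiently small $\delta>0$, and $d\ge1$. For all sufficiently large $k$, the following hold for $d$-bounded $k$-player games with a $\delta$-best-deviation oracle.*

1. *Every algorithm that finds a $\Gamma\delta$-CCE needs $k^{\log_2\log_2(1/\delta)-O_\Gamma(1)}$ calls in the worst case.*
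2. *Algorithm 2 finds a $\Gamma\delta$-CCE with $k^{O(\log\log(1/\delta))}$ calls.*

### 4.1 A lower bound

Define heights $h_1=(\Gamma+1)\delta$ and $h_{l+1}=4h_l^2/\delta$. Let $m$ be the last index with $h_m\le1$. Since $4h_l/\delta$ is squared at each step, $m=\log_2\log_2(1/\delta)-O_\Gamma(1)$. The heights at least double, so

$$
\Big(\sum_{j=l}^m\frac1{h_j}\Big)^{-1}\ge\Big(\frac1{h_l}+\frac{\delta}{2h_l^2}\Big)^{-1}\ge h_l-\frac\delta2. \tag{4}
$$

Let $r=\lceil8/\delta\rceil$ and $q=\lfloor k/(rm)\rfloor$. We build a stamp game with $r$ players for each pair of a level $l\in[m]$ and a digit $c$. Each of these players has one action for every distinct nonempty interval $I_l(t)=[x,y)$ with $l$-th digit of $t$ equal to $c$. This action has stamp $y$, and reward $h_l$ on the interval and zero elsewhere. A player's intervals are disjoint, so the game is $1$-bounded.

Suppose all known stamps are less than $t$, where $t<q^m$, and let $\mu$ be any distribution over known profiles. Put $U_l=\bigcup_{j\ge l}I_j(t)$, a final segment of $[0,t)$.

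Choose $j\ge l$ with probability proportional to $1/h_j$. Let a uniformly chosen one of the $r$ corresponding players deviate to $I_j(t)$, or to the null action if this interval is empty. All these actions have stamps at most $t$. By (4) and Lemma 2.3, their expected gain is at least

$$
h_l\Pr_{a\sim\mu}[\tau(a)\in U_l]-\frac{3\delta}{4}. \tag{5}
$$

For $l=1$, this exceeds $\Gamma\delta$. Hence no distribution over known profiles is a $\Gamma\delta$-CCE.

Now consider an action at level $l$ with stamp greater than $t$. If its interval misses $[0,t)$, its gain is nonpositive. Otherwise, its interval meets $[0,t)$ in exactly $U_l$. Since $\tau(a_{-p})\in U_l$ implies $\tau(a)\in U_l$, its gain is at most $h_l\Pr[\tau(a)\in U_l]$.

By (5), there is always a $\delta$-best deviation with stamp at most $t$. The oracle that returns a valid answer of smallest stamp therefore raises the largest known stamp by at most one per call. At least $q^m-1=k^{m-o(1)}$ calls are needed. ∎

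### 4.2 Algorithm

The algorithm queries mixtures of past equilibria at many time scales, with geometrically decreasing weights on finer scales.

Let $q\ge\max\{144,4/\delta\}$ be a sufficiently large integer depending only on $\delta$. Set

$$
L=\lceil4\log_qk\rceil,\qquad Z=2L+1,\qquad K_0=2^{16},\qquad K_{j+1}=K_j^{9/8}.
$$

Let $R=O(\log\log(1/\delta))$ be the first index with $K_R\delta>1$. Index iterations by $[q]^{RZ}$ in lexicographic order. Iteration $i$ produces a distribution $\alpha_i$. For a string $u$, let $\bar\alpha_u$ be the average of $\alpha_i$ over all $i$ beginning with $u$.

Suppose $u$ has length $jZ$, where $0\le j<R$, and let $J\in[q]^Z$. Let $x_0(J)$ be the initial profile, and for $z\in[Z]$ define

$$
x_z(J)=\begin{cases}
\bar\alpha_{(u,J_1,\dots,J_{z-1},J_z-1)}&\text{if }J_z>1,\\
x_{z-1}(J)&\text{if }J_z=1.
\end{cases}
$$

Define $\kappa$ by $(1-\kappa)^{2L}=1/K_j$, and put $P_z=(1-\kappa)^{z-1}$. Set $w_z=\kappa P_z$ for $z<Z$ and $w_Z=P_Z$. Thus $\sum_{y\ge z}w_y=P_z$. The query for $(u,J)$ is

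$$
Q_u(J)=\sum_{z=1}^Zw_zx_z(J).
$$

It uses only iterations that precede all strings beginning with $(u,J)$.

> **Algorithm 2: Multiscale best deviation**
>
> For each $i\in[q]^{RZ}$, in order:
>
> 1. For each pair $(u,J)$ as above whose first extension is $i$, query $Q_u(J)$ and add the returned action to the restricted game.
> 2. Compute a $\delta$-CCE $\alpha_i$ of the restricted game.
>
> Return the average $\bar\alpha_\emptyset$ of all the $\alpha_i$.

The number of calls is at most $2q^{RZ}\le2(q^3k^8)^R$.

### 4.3 Proof of the upper bound

We show that a large gap on a block of iterations forces a much larger gap on a smaller block.

**Lemma 4.2.** *For sufficiently large $k$, if $|u|=jZ$ with $j<R$ and $\mathrm{gap}(\bar\alpha_u)\ge K_j\delta$, then some extension $u'$ of length $(j+1)Z$ satisfies $\mathrm{gap}(\bar\alpha_{u'})\ge K_{j+1}\delta$.*

Gaps are at most one. Applying the lemma $R$ times therefore shows that $\mathrm{gap}(\bar\alpha_\emptyset)<K_0\delta$, which completes the proof of Theorem 4.1.

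*Proof.* Write $K=K_j$ and $\Phi(J)=\mathrm{gap}(Q_u(J))$. Let $b_J$ be the answer to this query, and put $g_z(J)=M[x_z(J),b_J]$. For a string $\p$ of length at most $Z$, let $\bar\Phi(\p)$ be the average of $\Phi$ over its extensions in $[q]^Z$.

**Step 1: many queries have nearly the largest gap among nearby blocks.** Let $\Phi^*(J)$ be the maximum of $\bar\Phi(\emptyset)$ and the numbers $\bar\Phi(J_1,\dots,J_{z-1},J_z-1)$ with $J_z>1$. Each block used here is contained in a lexicographic interval of at most twice its length that contains $J$.

Apply Jensen's inequality and the $\ell_2$ Hardy–Littlewood maximal inequality to $e^{\lambda\Phi/2}$. For uniform $J$ and every $\lambda>0$, they give

$$
\mathbb Ee^{\lambda\Phi^*}\le C_0\,\mathbb Ee^{\lambda\Phi}
$$

with a universal $C_0\ge1$. Take $\lambda=\ln(2C_0)/\delta$. The strings with $\Phi^*>\Phi+\delta$ then contribute at most half of $\mathbb Ee^{\lambda\Phi}$. Since $|\Phi|\le1$, the other strings have density at least $e^{-2\lambda}/2$.

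We require $q\ge4e^{2\lambda}$. A fraction at least $e^{-2\lambda}/4$ of all strings then satisfies

$$
J_1>1\qquad\text{and}\qquad\Phi^*(J)\le\Phi(J)+\delta. \tag{6}
$$

**Step 2: most answers are unprofitable at many levels.** Call level $z$ *special* for $J$ if $J_z=1$ or $g_z(J)>3\delta$. Apply Lemma 2.2 with accuracy $\delta$ to $b_J$ and the $qZ$ distributions $\bar\alpha_{(u,J_1,\dots,J_{z-1},c)}$, ordered by $z$ and then $c$.

When $c>J_z$, the gain is at most $\delta$, because $b_J$ was added before that block began. Its prediction is at most $2\delta$. So at a special level with $J_z>1$, the last $c$ whose prediction exceeds $2\delta$ is $J_z-1$ or $J_z$. Given the label and the earlier digits, a special digit has at most three possible values.

A string with at least $L$ special levels is thus specified by a label, a choice of $L$ special levels, one of three options at each, and the other $L+1$ digits. The fraction of such strings is at most

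$$
k(3qZ/\delta)^D\,2^Z3^Lq^{-L}=2k(3qZ/\delta)^D(12/q)^L=o(1),
$$

since $(12/q)^L\le q^{-L/2}\le k^{-2}$. We can therefore fix $J$ satisfying (6) with fewer than $L$ special levels. Write $g_z=g_z(J)$ and $F_z=\sum_{y<z}w_yg_y$.

**Step 3: compare with neighboring queries.** If $J'$ is a uniform extension of $\p$ and $y>|\p|$, then

$$
\mathbb E\,x_y(J')\text{ is within total variation distance }1/q\text{ of }\bar\alpha_{(u,\p)}. \tag{7}
$$

Indeed, conditional on the first $y-1$ digits, each of the first $q-1$ child blocks is selected with probability $1/q$. In particular, $\bar\Phi(\emptyset)\ge K\delta-2/q$. Together with (6), this gives $\Phi(J)+2\delta\ge K\delta$.

Now suppose $z<Z$ and $J_z>1$, and take $\p=(J_1,\dots,J_{z-1},J_z-1)$. Evaluate $b_J$ against $Q_u(J')$ for a uniform extension $J'$ of $\p$. The levels before $z$ contribute $F_z$. Level $z$ contributes at least $-w_z$. By (7), the later levels contribute at least $P_{z+1}(g_z-2/q)$ in expectation. Hence

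$$
\bar\Phi(\p)\ge F_z+P_zg_z-2\kappa-2/q.
$$

For large $k$ we have $2\kappa+2/q\le\delta$. By (6),

$$
F_z+P_zg_z\le\Phi(J)+2\delta. \tag{8}
$$

**Step 4: unprofitable levels force a large final gain.** Define

$$
X_z=\frac{\Phi(J)+2\delta-F_z}{P_z}.
$$

Then $X_1\ge K\delta$ and $X_{z+1}=(X_z-\kappa g_z)/(1-\kappa)$.

By induction, $g_z\le X_z\le X_{z+1}$ for all $z<Z$. When $J_z>1$, the first inequality is (8). When $J_z=1$, it follows from $g_z=g_{z-1}\le X_{z-1}\le X_z$. The second inequality follows from the recurrence.

At a level that is not special, $g_z\le3\delta\le X_z/2$, and so

$$
X_{z+1}\ge\frac{1-\kappa/2}{1-\kappa}X_z\ge(1-\kappa)^{-1/2}X_z.
$$

There are at least $L$ such levels before $Z$. Thus $X_Z\ge K^{5/4}\delta$. The oracle guarantees $F_Z+P_Zg_Z\ge\Phi(J)-\delta$, and $P_Z=1/K$. Using $K\ge2^{16}$, we obtain

$$
g_Z\ge X_Z-3K\delta\ge(K^{5/4}-3K)\delta\ge K^{9/8}\delta.
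$$

Since $J_1>1$, the distribution $x_Z(J)$ is an average of distributions $\bar\alpha_{u'}$ with $u'$ an extension of $u$ of length $(j+1)Z$. One of them has gap at least $g_Z$. ∎

## 5 Computing equilibria with separate best-response oracles

Linear dependence on $k$ is what one expects when players learn independently. We obtain it for real-valued games with an arbitrary solver for the restricted games, while keeping a singly exponential dependence on the dimension in (1).

**Theorem 5.1.** *For $n=\lceil C(1+\mathrm{sfat}(G,\delta/C))/\delta^2\rceil$, where $C$ is a universal constant, Algorithm 3 finds a $3\delta$-CCE with at most $k2^n$ calls to $\delta$-best-response oracles. Conversely, for every integer $d\ge1$ and every $\epsilon<1/2$, finding an $\epsilon$-CCE in $d$-bounded games requires $\lfloor k/2\rfloor(2^d-1)$ calls, even to exact oracles.*

The algorithm's use of dyadic blocks is related to selective prediction (Drucker, 2013; Qiao and Valiant, 2019) and to the swap-regret reductions of Dagan et al. (2024) and Peng and Rubinstein (2024).

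> **Algorithm 3: Dyadic multiple oracle**
>
> Let $N=2^n$. For $t=1,\dots,N$:
>
> 1. Compute a $\delta$-CCE $\alpha_t$ of the restricted game.
> 2. Let $\ell_t$ be the largest power of two dividing $t$, and let $\nu_t$ be the average of $\alpha_{t-\ell_t+1},\dots,\alpha_t$.
> 3. For each player $p$, add a $\delta$-best response $b_{p,t}$ to $\nu_t$.
>
> Return $\mu=\sum_{t<N}\frac{2\ell_t}{nN}\nu_t$.

*Proof.* Each $t<N$ is the midpoint of one internal node $(t-\ell_t,t+\ell_t]$ of the dyadic tree on $[N]$. The weights defining $\mu$ sum to $1/n$ on each level. Let $\nu_t'$ be the average of the $\alpha_i$ on the right half of this node. The action $b_{p,t}$ is available throughout that half, so $M[\nu_t',b_{p,t}]\le\delta$. For every $b\in\mathcal A_p$, therefore,

$$
M[\nu_t,b]\le2\delta+M[\nu_t,b_{p,t}]-M[\nu_t',b_{p,t}].
$$

Choose a uniform leaf $i$ and draw $a\sim\alpha_i$. Let $t_s$ be the midpoint of the $s$-th node on its path. Put $\zeta_s=1$ for a left turn and $\zeta_s=-1$ for a right turn. Averaging the last inequality gives

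$$
M[\mu,b]\le2\delta+\frac2n\,\mathbb E\sum_{s=1}^n\zeta_s\big(u_p(b_{p,t_s},a_{-p})-u_p(a)\big).
$$

The first part of the expectation is bounded by (F3). The second is at most $\mathbb E|\sum_s\zeta_s|\le\sqrt n$. Taking $\eta$ in (F3) to be a small constant multiple of $\delta$ yields $M[\mu,b]\le3\delta$ for the stated $n$.

For the converse, divide the players into pairs. Each chooses a number in $[2^d]$, starting from $1$, and receives utility one if that number exceeds the partner's and zero otherwise. Each $\mathcal F_p$ has at most $2^d$ functions, so the game is $d$-bounded.

An oracle returning the smallest best response raises a pair's largest known number by at most one. Until that number is $2^d$, either member can deviate and receive one, whereas their utilities sum to at most one. Some gain is then at least $1/2$. Each pair thus needs $2^d-1$ calls. ∎

## References

- A. Assos, I. Attias, Y. Dagan, C. Daskalakis and M. Fishelson. Online learning and solving infinite games with an ERM oracle. COLT 2023. Numbering follows arXiv:2307.01689.
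- I. Attias, S. Hanneke and A. Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv:2506.00135, 2025.
- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. COLT 2009.
- J. Bentley and J. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1980.
- A. Block, Y. Dagan and A. Rakhlin. Majorizing measures, sequential complexities, and online learning. COLT 2021.
- Y. Dagan, C. Daskalakis, M. Fishelson and N. Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. STOC 2024.
- C. Daskalakis and N. Golowich. Fast rates for nonparametric online learning: From realizability to learning in games. STOC 2022.
- A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 2013.
- S. Hanneke, R. Livni and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. COLT 2021.
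- S. Hart and D. Schmeidler. Existence of correlated equilibria. *Mathematics of Operations Research*, 1989.
- E. Hazan and T. Koren. The computational power of optimization in online learning. STOC 2016.
- A. Kozachinskiy and T. Steifer. Simple online learning with consistent oracle. COLT 2024.
- M. Lanctot et al. A unified game-theoretic approach to multiagent reinforcement learning. NeurIPS 2017.
- L. Marris, P. Muller, M. Lanctot, K. Tuyls and T. Graepel. Multi-agent training beyond zero-sum with correlated equilibrium meta-solvers. ICML 2021.
- H. B. McMahan, G. Gordon and A. Blum. Planning in the presence of cost functions controlled by an adversary. ICML 2003.
- C. Papadimitriou and T. Roughgarden. Computing correlated equilibria in multi-player games. *Journal of the ACM*, 2008.
- B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. STOC 2024.
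- M. Qiao and G. Valiant. A theory of selective prediction. COLT 2019.
- A. Rakhlin, K. Sridharan and A. Tewari. Online learning: Random averages, combinatorial parameters, and learnability. NeurIPS 2010.
- B. H. Zhang and T. Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. IJCAI 2024.

## Appendix A. Deferred proof for multiplicative weights

### A.1 The subroutines

In step 1, Assos et al. let each player run multiplicative weights from the uniform distribution, and return the empirical distribution of play. Players sample their actions independently. We use $S=\lceil\ln^2k\rceil$ rounds. On restricted games with polynomially many actions, the standard regret bound and Azuma's inequality then give a $\delta$-CCE with probability $1-k^{-\omega(1)}$. This slightly lengthens their prescribed run, so that all calls succeed for all players, as their analysis assumes.

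In step 2, multiplicative weights starts from the uniform distribution on $A_t$. After receiving a best deviation $b$, it multiplies the weight of $a$ by $e^{-\eta M[a,b]}$. The support of $\xi_t$ consists of the returned deviations. We use only that $\eta\le\delta$ and that at least $1/\delta$ steps are run.

Their best-deviation routine selects the most profitable of $k$ approximate best responses. Any deviation whose gain is strictly within $\delta$ of the maximum can be forced as its answer. To arrange this, give every action a copy whose payoff is lower by $\delta$. The designated player's oracle returns the designated action. Every other oracle returns the copy of an exact best response.

The copies never enter the restricted game, and our dimension bounds are unaffected. Normalizing payoffs to $[0,1]$ replaces $\delta$ by $\delta/(1+\delta)$. It therefore suffices to specify best deviations. The same observation applies to Section 4.1.

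### A.2 Proof of Theorem 3.3

**The game.** Use the sets $W_i$ of Section 3.3 with $h=3$ and $m=\lfloor1/(4\delta)\rfloor$. Put $v=1/m\ge4\delta$ and $\rho=\delta/(64S^2)$. Define epochs $[T_e,T_{e+1})$ by

$$
T_0=0,\qquad T_{e+1}=T_e+\max\{1,\lfloor\rho T_e\rfloor\},
$$

stopping when $T_e\ge q^m$. Call an epoch *long* if $\rho T_e\ge1$, and *short* otherwise. For $q\le k$, the number of epochs is polylogarithmic in $k$. Give each epoch its own $mq^3$ players, one per type. We can thus take $q=k^{1/3-o(1)}$.

For $T_e<t\le T_{e+1}$, give the epoch's player of the type of $(t-T_e,i)$ an action $b_{t,i}$ with stamp $t$. Its reward is $v$ on $[0,T_e)$. At $s\in[T_e,t)$, its reward is $v$ if the epoch is short, and $\mathbb 1[s-T_e\in W_i(t-T_e)]$ if it is long. As in Section 3.3, the game is $2$-bounded.

Consider a profile with $\tau(a)<t$. If $\tau(a)<T_e$, or if the epoch is short, all the epoch's players are null and each $b_{t,i}$ gains exactly $v$. Otherwise, Lemma 2.3 bounds the average gain below by $(3-2)/m$. In all cases,

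$$
\frac1m\sum_iM[a,b_{t,i}]\ge v\qquad\text{whenever }\tau(a)<t. \tag{9}
$$

**The execution.** In iteration $t$, let the oracle return $b_{t,1},\dots,b_{t,m}$ cyclically, for as long as these answers are valid. By (9), the algorithm does not stop. Also by (9), the next restricted $\delta$-CCE must include a profile with largest stamp $t$. With probability $1-o(1)$, therefore, every $A_t$ contains a profile for each value $\tau=0,\dots,t-1$.

We next bound the number of collected profiles with $\tau(a)\in[T_j,T_{j+1}]$, for a long epoch $j$. A null action has the smallest possible cumulative payoff. A player who has another action therefore samples the null action with probability at most $1/2$.

After iteration $T_{j+S+1}$, at least $S$ players from later epochs have non-null actions. A sampled profile then has $\tau(a)\le T_{j+1}$ with probability at most $2^{-S}$. By a union bound, with probability $1-o(1)$ this never occurs, for any $j$. The number of profiles in question is consequently at most

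$$
S\big((1+\rho)^{S+1}-1\big)T_j\le4\rho S^2T_j=\delta T_j/16. \tag{10}
$$

**Validity of the answers.** Fix $T_e<t\le T_{e+1}$. If epoch $e$ is short, the prescribed answer gains $v$ and no deviation gains more.

Suppose it is long, and consider any query in step 2. All profiles with $\tau(a)<T_e$ have equal weight, and there are at least $T_e$ of them. By (9), any other profile has at most this weight after a complete cycle of answers. Within a cycle, its relative weight grows by at most $e^{2\eta m}<2$. By (10), the query therefore assigns probability at most $\delta/8$ to $\tau(a)\in[T_j,T_{j+1}]$ for each long epoch $j\le e$. Later epochs have probability zero.

The prescribed answer thus gains at least $v-\delta/4$. An action from epoch $j$ can receive more than $v$ only if that epoch is long and $\tau(a_{-p})\in[T_j,T_{j+1})$. Its owner's stamp is at most $T_{j+1}$, so this implies $\tau(a)\in[T_j,T_{j+1}]$. Every deviation therefore gains at most $v+\delta/8$.

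All prescribed answers are strictly within $\delta$ of the maximum. With probability $1-o(1)$, the algorithm runs for at least $q^m=k^{m/3-o(1)}=k^{\Omega(1/\delta)}$ iterations. ∎
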